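# Near-Optimality of Action Chunking Q-Learning by Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

A chunked critic is trained on data in which actions may react to intermediate states, but its greedy policy executes them open-loop. The main theorem of Li, Park and Levine (2025) bounds the resulting loss when the data is strongly open-loop consistent. We give a short, self-contained proof with the same constants. The idea is to clip a value function at a level set by the error being bounded. The exact constant then follows from the definition of total variation in three lines, and two applications of this estimate give the theorem. The proof needs only weak consistency of the optimal policy's data. Separately, a small example shows that the bound, capped at the largest possible return, is the exact worst case.

## 1 Introduction

Action chunking Q-learning assigns values to sequences of $h$ actions, so that one backup carries reward information across $h$ steps (Li, Zhou and Levine, 2025). These backups can be biased. A recorded chunk may reveal what happened while it was being executed, and replaying the chunk does not make those events happen again.

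Li, Park and Levine (2025), henceforth LPL, measure this effect by *open-loop consistency* (OLC). Their central guarantee is their Theorem 3, "AC Q-Learning under Strong OLC". Suppose that the training data and the data of an optimal policy are both strongly $\varepsilon$-OLC, and that the former covers the latter. Then the true value $V^+$ of the learned policy satisfies

$$
V^\star-V^+\le\frac{\varepsilon\gamma}{1-\gamma}\left[\frac{2}{1-(1-2\varepsilon)\gamma^h}+\frac{1}{1-(1-\varepsilon)\gamma^h}\right]\le\frac{3\varepsilon}{(1-\gamma)(1-\gamma^h)}.\tag{1}
$$

The work lies in the factors $1-\varepsilon$ and $1-2\varepsilon$, which the usual simulation argument loses. LPL obtain them in three stages. They first prove an expectation inequality by splitting two distributions into a common part and two remainders. They then prove a value bias theorem for the behavior policy. Finally, they run a second recursion over state–chunk pairs, using an auxiliary Q-function.

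We replace all three stages with one observation. If two functions with values in $[0,H]$ satisfy $U\le W+\Delta$, the inequality survives when $W$ is clipped at $H-\Delta$. The clipped function has a smaller range, so changing the distribution under it costs less. That saving is exactly the missing factor.

Our main contribution is the resulting proof of (1), which occupies Appendices A.1 and A.2. It uses no decomposition of measures, coupling or auxiliary Q-function, and it weakens one hypothesis (Theorem 1). As a complement, we determine the exact worst-case gap (Theorem 2).

## 2 Related Work

**Theory of action chunking Q-learning.** The setting, the consistency conditions and the bound (1) are due to LPL, and we know of no other proof of it. We keep two of their ideas: splitting the gap at the critic's own value estimate, and comparing two datasets through the open-loop dynamics. Our lemma ends in the same scalar inequality as their recursions. Later work uses open-loop consistency for adaptive chunk sizes (Gireesh et al., 2026) and for delayed policies (Zhu et al., 2026).

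**Simulation lemmas** bound the change in value caused by a change in dynamics (Kearns and Singh, 2002). The sharp form is due to Lobel and Parr (2024). Applied at the level of chunks, it gives the constant of our Lemma 1 for a fixed policy in two models. Its proof tracks the overlap of the two state distributions by induction on time and then sums a series. Clipping makes that argument unnecessary, and we do not use their result.

**Clipping and comparison arguments.** Clipped value functions appear in the dual form of robust Bellman backups over total variation balls (Iyengar, 2005; Shi et al., 2023). Comparing functions that satisfy opposite Bellman inequalities is classical (Puterman, 1994). What we add is the choice of the unknown error itself to set the clipping level. No duality is needed.

## 3 Preliminaries

**Reinforcement learning.** We consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $T$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$. An optimal policy is denoted by $\pi^\star$ and its value by $V^\star$. If the spaces are uncountable, all functions and conditional laws are taken to be measurable, and supports to have full measure.

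**Action chunks.** Fix $h\ge1$ and put $H=1/(1-\gamma)$ and $\bar H=1/(1-\gamma^h)$. A *segment* $(s_0,a_0,\dots,a_{h-1},s_h)$ has chunk $\mathbf a=(a_0,\dots,a_{h-1})$ and reward $R=\sum_{k=0}^{h-1}\gamma^k r(s_k,a_k)$. A *chunking policy* draws $\mathbf a\sim\pi(\cdot\mid s_0)$, executes all of it, and repeats from $s_h$.

**Total variation.** We use the definition

$$
D_{\mathrm{TV}}(p,q)=\sup_{0\le\varphi\le1}\left|\mathbb E_p\varphi-\mathbb E_q\varphi\right|.
$$

Let $P,P'$ be two laws of a segment that give $(s_0,a_0)$ the same distribution. We write $d(P,P')$ for the largest total variation distance between their marginals on

$$
(s_1,a_1),\quad\dots,\quad(s_{h-1},a_{h-1}),\quad s_h .
$$

Like total variation, $d$ satisfies the triangle inequality.

## 4 Why is action chunking Q-learning near-optimal?

We recall the setting of LPL in Sections 4.1 and 4.2, state the guarantee in Section 4.3, and discuss its tightness in Section 4.4.

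### 4.1 Assumptions and notations

For a distribution $\mathcal D$ of segments, let $\mathcal S_{\mathcal D}$ be the support of $s_0$. Let $\pi_{\mathcal D}(\cdot\mid s)$ be the law of $\mathbf a$ given $s_0=s$, and let $\mathcal A_{\mathcal D}(s)$ be its support.

**Assumption 1 (Data).** Segments are generated in the MDP by a behavior policy, which may depend on the history. Given any $s_0\in\mathcal S_{\mathcal D}$ and $\mathbf a\in\mathcal A_{\mathcal D}(s_0)$, we have $s_h\in\mathcal S_{\mathcal D}$ almost surely.

The second condition makes backups on the data well defined. LPL treat it as part of their Assumption 1 and invoke it explicitly in the proof of their Theorem 1. The assumption applies both to the training data $\mathcal D$ and to the data $\mathcal D^\star$ generated by $\pi^\star$. Open-loop execution is allowed to leave $\mathcal S_{\mathcal D}$.

The learned critic is the solution, with values in $[0,H]$, of

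$$
\hat Q(s,\mathbf a)=\mathbb E_{\mathcal D}\big[R+\gamma^h\hat V(s_h)\mid s_0=s,\mathbf a\big],\qquad
\hat V(s)=\max_{\mathbf a\in\mathcal A_{\mathcal D}(s)}\hat Q(s,\mathbf a)\tag{2}
$$

on $\mathcal S_{\mathcal D}$. The learned chunking policy $\pi^+$ selects any maximizer. Outside $\mathcal S_{\mathcal D}$, we set $\hat V=0$ and let $\pi^+$ be arbitrary. We call $\hat V$ the *nominal* value of $\pi^+$ and write $V^+$ for its *true* value in the MDP.

### 4.2 Open-loop consistency

We use three laws for a segment that starts at $s$:

- $\mathcal D_s$ is the data conditioned on $s_0=s$.
- $T_s^\pi$ draws $\mathbf a\sim\pi(\cdot\mid s)$ and executes it open-loop.
- $\mathcal D_s^\pi$ draws $\mathbf a\sim\pi(\cdot\mid s)$ and then draws the states from the data conditioned on $(s,\mathbf a)$.

The last law requires $\pi(\cdot\mid s)$ to be supported in $\mathcal A_{\mathcal D}(s)$.

**Definition 1 (Open-Loop Consistency; LPL).** The data $\mathcal D$ is *weakly $\varepsilon$-OLC* if $d(\mathcal D_s,T_s^{\pi_{\mathcal D}})\le\varepsilon$ for all $s\in\mathcal S_{\mathcal D}$. It is *strongly $\varepsilon$-OLC* if, in addition,

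$$
D_{\mathrm{TV}}\big(P_{\mathcal D}(s_k\mid s,\mathbf a),\,T(s_k\mid s,\mathbf a)\big)\le\varepsilon
$$

for all $s\in\mathcal S_{\mathcal D}$, $\mathbf a\in\mathcal A_{\mathcal D}(s)$ and $1\le k\le h$. Here $T(s_k\mid s,\mathbf a)$ is the law of $s_k$ under open-loop execution.

Given $\mathbf a$, a function of $(s_k,a_k)$ depends only on $s_k$. Averaging the strong condition over $\mathbf a\sim\pi(\cdot\mid s)$ therefore gives

$$
d(\mathcal D_s^\pi,T_s^\pi)\le\varepsilon\quad\text{whenever }\pi(\cdot\mid s)\text{ is supported in }\mathcal A_{\mathcal D}(s).\tag{3}
$$

### 4.3 Sub-optimality of the learned policy

For $\delta\ge0$, define

$$
B(\delta)=\frac{\delta\gamma H}{1-(1-\delta)\gamma^h}\le\delta H\bar H.
$$

**Theorem 1 (Near-Optimality of Action Chunking Q-Learning).** Let $\mathcal D$ be strongly $\varepsilon$-OLC and let $\mathcal D^\star$ be weakly $\varepsilon^\star$-OLC. Suppose that the support of $(s_0,\mathbf a)$ under $\mathcal D$ contains its support under $\mathcal D^\star$. Then, for every $s\in\mathcal S_{\mathcal D^\star}$,

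$$
V^\star(s)-V^+(s)\le B(\varepsilon+\varepsilon^\star)+B(\varepsilon)\le(2\varepsilon+\varepsilon^\star)H\bar H.
$$

The proof is in Appendix A.2. Strong consistency includes weak consistency, so taking $\varepsilon^\star=\varepsilon$ gives exactly (1). The first term bounds how far the nominal value can fall below $V^\star$. The second bounds how far it can exceed $V^+$.

The weaker hypothesis on $\mathcal D^\star$ matters when the optimal policy reacts to rare events. For example, let $h=2$, and let $s_1$ be a rare state with probability $\eta$ and a common state otherwise. If $\pi^\star$ is deterministic and acts differently in these two states, its chunk reveals $s_1$. At this starting state, strong consistency requires $\varepsilon^\star\ge1-\eta$, whereas weak consistency holds with $\varepsilon^\star=2\eta(1-\eta)$.

Our proof does not pass through LPL's value bias theorem (their Theorem 1), but the same lemma yields it (Appendix A.3).

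**Corollary 1 (Value Bias; LPL).** Let $\mathcal D$ be weakly $\varepsilon$-OLC. Let $\hat V_\beta:\mathcal S\to[0,H]$ satisfy $\hat V_\beta(s)=\mathbb E_{\mathcal D_s}[R+\gamma^h\hat V_\beta(s_h)]$ on $\mathcal S_{\mathcal D}$, and let $V_\beta$ be the true value of $\pi_{\mathcal D}$, extended arbitrarily outside $\mathcal S_{\mathcal D}$. Then $|\hat V_\beta-V_\beta|\le B(\varepsilon)$ on $\mathcal S_{\mathcal D}$.

### 4.4 Worst-case sub-optimality

**Theorem 2 (Exact Worst Case).** Fix $h\ge2$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$. Consider all finite MDPs and all strongly $\varepsilon$-OLC pairs $\mathcal D,\mathcal D^\star$ satisfying the support condition of Theorem 1. The supremum of $V^\star(s)-V^+(s)$ over these instances and over $s\in\mathcal S_{\mathcal D^\star}$ is

$$
\min\{H,\ B(2\varepsilon)+B(\varepsilon)\}.
$$

The proof is in Appendix A.4. Theorem 4 in the arXiv version of LPL asserts tightness for $\varepsilon<1/5$ without the cap at $H$. The cap is necessary: for $h=2$, $\gamma=0.99$ and $\varepsilon=0.1$, the uncapped expression is about $1.76H$, which exceeds every possible return. This does not affect their upper bound.

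## 5 Discussion

Both terms of (1) come from one comparison between Bellman inequalities, and their denominators reflect the smaller range of a clipped value function. The proof also shows where each hypothesis is used. The training data must be consistent chunk by chunk because the learner may select any supported chunk. The optimal data enters only through an average, so weak consistency suffices. Like LPL, we study the exact fixed point (2), leaving aside sampling error and function approximation.

## A Proofs of main results

### A.1 Utility lemma

**Lemma 1 (Clipped Comparison).** Let $U,W:\mathcal S\to[0,H]$ and let $\mathcal X\subseteq\mathcal S$ be nonempty. Suppose that for each $s\in\mathcal X$ there are segment laws $P,P'$ with $d(P,P')\le\delta$ and $P(s_h\in\mathcal X)=1$ such that

$$
U(s)\le\mathbb E_P[R+\gamma^hU(s_h)],\qquad W(s)\ge\mathbb E_{P'}[R+\gamma^hW(s_h)].
$$

Then $U-W\le B(\delta)$ on $\mathcal X$.

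*Proof.* Let $\Delta=\sup_{\mathcal X}(U-W)\le H$ and $f=\min\{W,H-\Delta\}$. Then $f\le W$ everywhere, $U\le f+\Delta$ on $\mathcal X$, and $f$ takes values in $[0,H-\Delta]$. Hence, for $s\in\mathcal X$,

$$
\begin{aligned}
U(s)-W(s)&\le\gamma^h\Delta+(\mathbb E_P-\mathbb E_{P'})\big[R+\gamma^hf(s_h)\big]\\
&\le\gamma^h\Delta+\delta\Big(\sum_{k=1}^{h-1}\gamma^k+\gamma^h(H-\Delta)\Big)\\
&=\delta\gamma H+(1-\delta)\gamma^h\Delta.
\end{aligned}
$$

In the second line, the reward at time $0$ cancels, and every other term contributes at most $\delta$ times its range. Taking the supremum over $s$ and solving for $\Delta$ gives $\Delta\le B(\delta)$. ∎

### A.2 Proof of Theorem 1

**Step 1: $\hat V-V^+\le B(\varepsilon)$ on $\mathcal S_{\mathcal D}$.** By (2) and the Bellman equation for $\pi^+$,

$$
\hat V(s)=\mathbb E_{\mathcal D_s^{\pi^+}}[R+\gamma^h\hat V(s_h)],\qquad
V^+(s)=\mathbb E_{T_s^{\pi^+}}[R+\gamma^hV^+(s_h)].
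$$

The two laws are within $\varepsilon$ by (3). Apply Lemma 1 with $\mathcal X=\mathcal S_{\mathcal D}$, which contains $s_h$ under the first law by Assumption 1.

**Step 2: $V^\star-\hat V\le B(\varepsilon+\varepsilon^\star)$ on $\mathcal S_{\mathcal D^\star}$.** Let $\pi=\pi_{\mathcal D^\star}$. By the support condition, $s\in\mathcal S_{\mathcal D}$ and $\pi(\cdot\mid s)$ is supported in $\mathcal A_{\mathcal D}(s)$. The Bellman equation for $\pi^\star$, and the fact that the maximum in (2) is at least the average under $\pi$, give

$$
V^\star(s)=\mathbb E_{\mathcal D_s^\star}[R+\gamma^hV^\star(s_h)],\qquad
\hat V(s)\ge\mathbb E_{\mathcal D_s^\pi}[R+\gamma^h\hat V(s_h)].
$$

By weak consistency of $\mathcal D^\star$ and (3),

$$
d(\mathcal D_s^\star,\mathcal D_s^\pi)\le d(\mathcal D_s^\star,T_s^\pi)+d(T_s^\pi,\mathcal D_s^\pi)\le\varepsilon^\star+\varepsilon.
$$

Apply Lemma 1 with $\mathcal X=\mathcal S_{\mathcal D^\star}$, again using Assumption 1.

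Adding the two steps proves the theorem. ∎

### A.3 Proof of Corollary 1

Lemma 1 with $\mathcal X=\mathcal S_{\mathcal D}$, $P=\mathcal D_s$ and $P'=T_s^{\pi_{\mathcal D}}$ gives $\hat V_\beta-V_\beta\le B(\varepsilon)$. Replacing $r$ by $1-r$ replaces each of the two values by $H$ minus that value, which gives the other direction. ∎

### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1 and $0\le V^+\le V^\star\le H$. For the lower bound, we borrow the two-branch layout of LPL's Theorem 4 and the guessing mechanism of their Corollary 2. The data will make a good branch look unlucky and a bad branch look lucky.

**Step 1: The MDP.** Fix $c\in(0,\varepsilon)$ and $\rho\in[0,1]$, and put $p=\varepsilon+c<1$. The actions are $0$ and $1$. There are absorbing states $G$ and $Z$, with rewards $1$ and $0$, and a central state $X$. At $X$, the action selects a branch and earns that branch's base reward. The next state records the branch and a random signal $z\in\{0,1,\bot\}$:

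| Branch $a_0$ | Base reward | $\Pr(z=0)$ | $\Pr(z=1)$ | $\Pr(z=\bot)$ |
|---|---|---|---|---|
| $0$ | $1$ | $\varepsilon$ | $\varepsilon$ | $1-2\varepsilon$ |
| $1$ | $\rho$ | $c$ | $\varepsilon$ | $1-p$ |

The action $a_1$ is a guess of the signal.

- If $z\ne\bot$, a correct guess earns $1$ and leads to $G$. A wrong guess earns $0$ and leads to $Z$.
- If $z=\bot$, the agent earns the base reward at times $1,\dots,h-1$ along a deterministic path that returns to $X$ at time $h$.
- One exception avoids a tie: in branch $1$, guessing $1$ on $\bot$ counts as a wrong guess.

**Step 2: The data.** Both datasets start uniformly on $\{X,G,Z\}$, where all their segments also end. Actions not specified below are $0$.

The policy $\pi^\star$ takes branch $0$, guesses correctly when $z\ne\bot$, and tosses a fair coin on $\bot$. We complete it optimally on the states it never visits. From $X$ it always earns $1$, so $V^\star(X)=H$.

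The behavior policy of $\mathcal D$ chooses a branch uniformly. In branch $0$, it guesses wrongly when $z\ne\bot$ and tosses a fair coin on $\bot$. In branch $1$, it guesses correctly when $z\ne\bot$ and guesses $0$ with probability $c/p$ on $\bot$. The support condition holds.

In each case, the guess is independent of the event $\{z=\bot\}$ given the branch. Conditioning on a chunk therefore preserves the mass of $\bot$ and puts the remaining mass on a single signal. This changes the law of $s_1$ by $\varepsilon$ or $c$ in total variation. All later states of the segment are functions of $s_1$ and the chunk, and there is no discrepancy from $G$ or $Z$. So the per-chunk condition of Definition 1 holds for both datasets, and the weak condition follows by averaging.

**Step 3: The learned policy.** Let $\sigma=\sum_{k=1}^{h-1}\gamma^k$. Since $\hat V(G)=H$ and $\hat V(Z)=0$, we have $\hat Q(X,\mathbf a)=F_{a_0a_1}(\hat V(X))$, where

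$$
\begin{aligned}
F_{00}(v)=F_{01}(v)&=1+(1-2\varepsilon)(\sigma+\gamma^hv),\\
F_{10}(v)&=\rho+p\gamma H+(1-p)(\rho\sigma+\gamma^hv),\\
F_{11}(v)&=\rho+p\gamma H.
\end{aligned}
$$

These maps and their maximum are contractions. The fixed point of $F_{00}$ is $H-B(2\varepsilon)$. As $\rho$ runs from $0$ to $1$, the fixed point $v$ of $F_{10}$ runs continuously from $B(p)<H$ to $H$. We can therefore choose $\rho$ to obtain any $v$ with

$$
\max\{B(p),\,H-B(2\varepsilon)\}<v\le H.
$$

Then $F_{00}(v)<v$ and $F_{11}(v)<F_{10}(v)=v$. Hence $\hat V(X)=v$, and the unique greedy chunk at $X$ begins with $(1,0)$.

**Step 4: The gap.** Executed open-loop, this chunk reaches $G$ with probability $c$ rather than $p$, so

$$
V^+(X)=\rho+c\gamma H+(1-p)\big(\rho\sigma+\gamma^hV^+(X)\big).
$$

Subtracting this from $v=F_{10}(v)$ gives

$$
V^\star(X)-V^+(X)=H-v+\frac{\varepsilon\gamma H}{1-(1-p)\gamma^h}.
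$$

Let $v$ decrease to its lower endpoint, and then let $c\to0$. The gap tends to

$$
\min\{H-B(\varepsilon),\,B(2\varepsilon)\}+B(\varepsilon)=\min\{H,\ B(2\varepsilon)+B(\varepsilon)\}.\qquad∎
$$
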